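\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{geometry}
\usepackage[round]{natbib}

\newcommand{\n}{\llbracket n\rrbracket}
\newcommand{\LG}[1]{L(\Gamma(#1))}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the Multiresolution Decomposition\\ for Incomplete Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When preferences are observed only on small subsets of a catalog, a distribution over full
rankings has to be studied through its marginals. Sibony, Cl\'emen\c{c}on and Jakubowicz showed
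that every function of rankings is, in a unique way, a sum of components indexed by subsets of
items, such that the marginal on a subset $C$ retains exactly the components indexed by subsets
of $C$. Their proof combines a computation with binomial coefficients and a dimension formula
drawn from the homology of the complex of injective words.

This article proves the whole theorem, with the same spaces and operators, in about one page and
with neither ingredient. The argument is an induction on subsets, based on the fact that a
uniform ranking stays uniform when an item is erased. The dimension formula comes out as a
consequence. The same equations also give the associated wavelet transform in closed form.
\end{abstract}

\section{Introduction}

Customers, voters and judges rarely order all the available alternatives. They more often
produce an \textit{incomplete ranking} $a_1\succ\dots\succ a_k$ of a few items from a catalog
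$\n=\{1,\dots,n\}$. The usual model regards such an observation as the restriction of a random
full ranking, so that its law is a marginal of a single distribution on the symmetric group.
Marginals on overlapping subsets are then redundant, and one would like coordinates that record
each piece of information once.

The multiresolution analysis (MRA) of \citet{SCJ16}, initiated in \citet{CJS14}, supplies such
coordinates. To each subset $B$ it attaches the space $H_B$ of functions on the rankings of $B$
whose proper marginals all vanish. Its main theorem is the decomposition
\[
\LG{A}=\bigoplus_{B\subset A}\phi_A(H_B)
\]
of the space of functions on the rankings of $A$, where the operator $\phi_A$ inserts a ranking
as one unbroken block among the remaining items. The identifiability results, estimators and
algorithms of the MRA framework all depend on it.

\subsection{Our contributions}

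The original proof shows that the sum above is direct, and then that it fills the space because
$\dim H_B$ is known from algebraic topology. We construct the components of a given function
instead.
\begin{enumerate}
\item We give a self-contained proof of the full theorem. A triangular system defines the
components, and one line shows that they belong to the spaces $H_B$. No dimension needs to be
known in advance.
\item We prove the only lemma required, which relates $\phi_A$ to the marginals, without
computation: the block is treated as a single letter of a uniform ranking.
\item As a by-product, we solve the triangular system explicitly. The coefficients of the
wavelet transform, given by a recursion in \citet{SCJ16}, are expressed with Bernoulli numbers.
\end{enumerate}

\subsection{Related work}
\label{subsec:related}

The proofs of the decomposition known to us are those of \citet{CJS14} and \citet{SCJ16}. Both
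use the fact that $\dim H_B$ is a derangement number, for which they rely on \citet{RSW14}.
Behind this reference lies the homology of the complex of injective words
\citep[see][]{Farmer78,BW83,RW04}, whose computation has been shortened by \citet{Kerz05} and
\citet{Gan16} among others.

The dimension can also be reached without topology. The elements of $H_B$ are the proper
multilinear polynomials of \citet{Specht50}, which are usually counted with the
Poincar\'e--Birkhoff--Witt theorem \citep[see][]{Drensky00}. They form a Hopf kernel, to which
the Lagrange theorem of \citet{AL13} applies. They also form the null space of the
random-to-top shuffle, whose spectrum is given by \citet{DFP92}; \citet{Laubie26} has a short
derivation of the spectral projectors of its transpose. Each of these theories could replace
the topological input of the original proof. It would still be a separate argument, to be added
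to the study of the operators $\phi_A$. The proof below has no such step.

Our induction is modeled on the classical construction of the Hoeffding, or ANOVA,
decomposition \citep{Hoeffding48,ES81}, abstract versions of which are studied in \citet{SP20}
and \citet{BPSV20}. Gluing adjacent letters into one is a standard counting device. Finally, the
recursion we start from appears in \citet[Subsection 5.2]{SCJ16}, where it is deduced from the
theorem, and our uniqueness argument is essentially theirs. What we add is that this recursion
proves existence as well.

\subsection{Outline of the paper}

Section \ref{sec:setting} fixes the notation and Section \ref{sec:representation} states the
results. Section \ref{sec:construction} contains the proofs: the main theorem is proved in
Subsection \ref{subsec:decomposition}, and the closed formula in Subsection
\ref{subsec:transform}. Section \ref{sec:discussion} compares the argument with earlier ones.

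\section{Setting for the analysis of incomplete rankings}
\label{sec:setting}

For a finite set $E$, let $L(E)$ be the space of real functions on $E$, with its basis of Dirac
functions $(\delta_x)_{x\in E}$. The law of a random element $Z$ of $E$ is thus
$\E[\delta_Z]$. The symbol $\subset$ allows equality.

A \textit{ranking} of a finite set $A$ is a word $\pi$ in which each element of $A$ occurs once
and no other letter occurs. We write $c(\pi)=A$ for its content, $|\pi|$ for its length and
$\Gamma(A)$ for the set of rankings of $A$. The only ranking of $\emptyset$ is the empty word
$\bar 0$. For any set $C$, the word $\pi_{|C}$ is obtained by erasing from $\pi$ the letters
outside $C$.

For $C\subset A$, the \textit{marginal operator} $M_C:\LG{A}\to\LG{C}$ is the linear map given
by $M_C\delta_\pi=\delta_{\pi_{|C}}$. Clearly $M_A$ is the identity of $\LG{A}$, and
$M_DM_C=M_D$ for $D\subset C\subset A$. We also note that
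\begin{equation}
\label{eq:uniform}
\text{if $\Sigma$ is uniform on $\Gamma(A)$ and $C\subset A$, then $\Sigma_{|C}$ is uniform on
$\Gamma(C)$.}\tag{$\ast$}
\end{equation}
Indeed, letters can be erased one at a time, and each ranking of $A\setminus\{a\}$ comes from
exactly $|A|$ rankings of $A$.

\section{The MRA representation}
\label{sec:representation}

\subsection{Definitions}

The following objects are those of \citet[Subsection 5.1]{SCJ16}.

\begin{definition}[Spaces $H_B$]
For $B\subset\n$, let
\[
H_B=\{X\in\LG{B}\mid M_DX=0\text{ for all }D\subsetneq B\}.
\]
In particular $H_\emptyset=\mathbb{R}\delta_{\bar 0}$.
\end{definition}

\begin{definition}[Synthesis operators]
\label{def:phi}
For $A,B\subset\n$, the linear map $\phi_A:\LG{B}\to\LG{A}$ is zero if $B\not\subset A$.
Otherwise it is given by
\[
\phi_A\delta_{\bar 0}=\frac{1}{|A|!}\sum_{\sigma\in\Gamma(A)}\delta_\sigma
\qquad\text{and}\qquad
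\phi_A\delta_\pi=\frac{1}{(|A|-|\pi|+1)!}
\sum_{\sigma\in\Gamma(A),\ \pi\sqsubset\sigma}\delta_\sigma
\quad\text{for }\pi\neq\bar 0,
\]
where $\pi\sqsubset\sigma$ means that $\sigma=u\pi v$ for some possibly empty words $u,v$. In
particular $\phi_A$ is the identity on $\LG{A}$.
\end{definition}

\begin{remark}
\citet{SCJ16} leave singletons out of their index sets. Including them changes nothing:
$M_{\{a\}}X=0$ and $M_\emptyset X=0$ both say that the values of $X$ sum to zero, so no new
condition is imposed on $H_B$, and $H_{\{a\}}=\{0\}$.
\end{remark}

\subsection{Main properties}

Let $d_k$ be the number of permutations of $k$ elements with no fixed point, with $d_0=1$.

\begin{theorem}[Multiresolution decomposition; \citealp{SCJ16}]
\label{th:main}
For every $A\subset\n$,
\[
\LG{A}=\bigoplus_{B\subset A}\phi_A(H_B).
\]
Moreover, for every $B\subset A$:
\begin{enumerate}
\item $\phi_A$ is injective on $H_B$;
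\item $M_C\phi_AX=\phi_CX$ for all $X\in H_B$ and $C\subset A$;
\item $\dim H_B=d_{|B|}$.
\end{enumerate}
\end{theorem}

Statistical applications use this result in the following form.

\begin{theorem}[Fundamental properties; \citealp{SCJ16}]
\label{th:fundamental}
For $A\subset\n$ and $F\in\LG{A}$, there is exactly one family $(\Psi_BF)_{B\subset A}$ with
$\Psi_BF\in H_B$ and $F=\sum_{B\subset A}\phi_A\Psi_BF$. For every $C\subset A$ it satisfies
\[
M_CF=\sum_{B\subset C}\phi_C\Psi_BF
\qquad\text{and}\qquad
\Psi_BM_CF=\Psi_BF\quad\text{for all }B\subset C.
\]
\end{theorem}

This family is called the \textit{wavelet transform} of $F$.

\section{The construction of the MRA representation}
\label{sec:construction}

\subsection{The multiresolution decomposition}
\label{subsec:decomposition}

We first establish Property 2, from which the rest will follow.

\begin{lemma}[Marginals of a component]
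\label{lem:block}
If $B,C\subset A$ and $X\in H_B$, then $M_C\phi_AX=\phi_CX$. In particular $M_C\phi_AX=0$ unless
$B\subset C$.
\end{lemma}

\begin{proof}
Let $\star$ be a new letter. Draw a uniform ranking of $(A\setminus B)\cup\{\star\}$ and write
it $U{\star}V$. Then
\begin{equation}
\label{eq:block}
\phi_A\delta_\pi=\E[\delta_{U\pi V}]\qquad\text{for all }\pi\in\Gamma(B).
\end{equation}
For $B\neq\emptyset$, this holds because replacing $\star$ by $\pi$ is a bijection from the
$(|A|-|B|+1)!$ possible words $U{\star}V$ onto
$\{\sigma\in\Gamma(A)\mid\pi\sqsubset\sigma\}$. For $B=\emptyset$, it holds by
\eqref{eq:uniform}. Erasing the letters outside $C$ gives
\begin{equation}
\label{eq:erased}
M_C\phi_A\delta_\pi=\E\big[\delta_{U_{|C}\,\pi_{|B\cap C}\,V_{|C}}\big].
\end{equation}

Suppose that $B\subset C$. By \eqref{eq:uniform}, $U_{|C}{\star}V_{|C}$ is a uniform ranking of
$(C\setminus B)\cup\{\star\}$. The right-hand side of \eqref{eq:erased} is therefore
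$\phi_C\delta_\pi$, by \eqref{eq:block} with $C$ in place of $A$, and the claim follows by
linearity.

Suppose that $B\not\subset C$. The right-hand side of \eqref{eq:erased} depends on $\pi$ only
through $\pi_{|B\cap C}$, so $M_C\phi_AX$ is a linear function of $M_{B\cap C}X$. The latter is
zero because $B\cap C\subsetneq B$. Hence $M_C\phi_AX=0=\phi_CX$.
\end{proof}

\begin{example}
Take $A=\{1,2,3,4\}$ and $B=\{1,2\}$. The word $U{\star}V$ is one of ${\star}34$, ${\star}43$,
$4{\star}3$, $3{\star}4$, $34{\star}$, $43{\star}$. Erasing $4$ leaves ${\star}3$ or $3{\star}$
with equal probability, which is the first case of the proof. Erasing $2$ turns both blocks $12$
and $21$ into $1$, so the two terms of $X=\delta_{12}-\delta_{21}$ cancel, which is the second.
\end{example}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:fundamental}]
Fix $F\in\LG{A}$ and consider the system
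\begin{equation}
\label{eq:system}
\sum_{B\subset C}\phi_CX_B=M_CF\qquad\text{for all }C\subset A,
\end{equation}
where each unknown $X_B$ ranges over the \textit{whole} space $\LG{B}$. Since $\phi_CX_C=X_C$,
the equation of index $C$ expresses $X_C$ in terms of the $X_B$ with $B\subsetneq C$. The system
therefore has exactly one solution.

\smallskip\noindent\textbf{Existence.} We show by induction on $|C|$ that this solution
satisfies $X_C\in H_C$. There is nothing to check for $C=\emptyset$. Assume that $X_B\in H_B$
for all $B\subsetneq C$, and let $D\subsetneq C$. The equation of index $C$, Lemma
\ref{lem:block} and the equation of index $D$ give in turn
\[
M_DX_C\;=\;M_DF-\sum_{B\subsetneq C}M_D\phi_CX_B\;=\;M_DF-\sum_{B\subset D}\phi_DX_B\;=\;0.
\]
Thus $X_C\in H_C$. The equation of index $A$ now reads $F=\sum_{B\subset A}\phi_AX_B$, with
$X_B\in H_B$ for every $B$.

\smallskip\noindent\textbf{Uniqueness.} If $F=\sum_{B\subset A}\phi_AY_B$ with $Y_B\in H_B$,
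applying $M_C$ and Lemma \ref{lem:block} shows that $(Y_B)$ solves \eqref{eq:system}. Hence
$Y_B=X_B$ for every $B$. The linear map $(X_B)\mapsto\sum_B\phi_AX_B$ is thus a bijection from
$\bigoplus_{B\subset A}H_B$ onto $\LG{A}$, which gives the decomposition and Property 1.

\smallskip\noindent\textbf{Dimension.} Relabeling the items shows that $\dim H_B$ depends only
on $|B|$; call it $h_{|B|}$. For $0\leq k\leq n$,
\[
\sum_{j=0}^k\binom kjh_j\;=\;k!\;=\;\sum_{j=0}^k\binom kjd_j.
\]
The first equality comes from the bijection above with $|A|=k$, and the second from sorting
permutations by the set of points they move. By induction $h_k=d_k$, which is Property 3.

\smallskip
For Theorem \ref{th:fundamental}, set $\Psi_BF=X_B$. The formula for $M_CF$ is
\eqref{eq:system}, and uniqueness in $\LG{C}$ turns it into $\Psi_BM_CF=\Psi_BF$.
\end{proof}

\subsection{The wavelet transform in closed form}
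\label{subsec:transform}

Both theorems are now proved. As a complement, we solve \eqref{eq:system} explicitly. Define
numbers $\gamma_{i,j}$ by inverting a formal power series with constant term $1$:
\[
G(x,y)=\sum_{i,j\geq0}\frac{x^iy^j}{(i+j+1)!}=\frac{e^x-e^y}{x-y},
\qquad
\frac{1}{G(x,y)}=\sum_{i,j\geq0}\gamma_{i,j}x^iy^j.
\]
These two series are familiar from the differential of the matrix exponential and its inverse
\citep[see for instance][]{Magnus54}. With the Bernoulli numbers defined by
$t/(e^t-1)=\sum_r b_rt^r/r!$, one has $1/G=e^{-y}\sum_rb_r(x-y)^r/r!$, and hence
\[
\gamma_{i,j}=\frac{(-1)^j}{i!\,j!}\sum_{l=0}^j\binom jl b_{i+l}.
\]

\begin{proposition}[Closed formula for the wavelet transform]
\label{prop:closed}
For $F\in\LG{A}$, $B\subset A$ and $\pi\in\Gamma(B)$,
\[
\Psi_BF(\pi)=\sum_{\pi=uwv}\gamma_{|u|,|v|}\,M_{c(w)}F(w),
\]
where the sum runs over all factorizations of $\pi$ into three possibly empty words.
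\end{proposition}

\begin{proof}
Let $W=\bigsqcup_{C\subset A}\Gamma(C)$ and define $m,\psi\in L(W)$ by $m(w)=M_{c(w)}F(w)$ and
$\psi(w)=\Psi_{c(w)}F(w)$. Evaluating \eqref{eq:system} at a word $\pi\in W$ of length $k$ gives
\begin{equation}
\label{eq:factorizations}
m(\pi)=\sum_{\pi=uwv}\frac{\psi(w)}{(|u|+|v|+1)!}.
\end{equation}
Indeed, each nonempty $w\sqsubset\pi$ occurs once, with the weight prescribed by Definition
\ref{def:phi}. The empty word occurs $k+1$ times with weight $1/(k+1)!$, for the required total
of $1/k!$.

Define operators $P,Q$ on $L(W)$ by $Pf(\bar0)=Qf(\bar0)=0$ and, for $k\geq1$,
\[
Pf(\pi_1\dots\pi_k)=f(\pi_2\dots\pi_k),\qquad
Qf(\pi_1\dots\pi_k)=f(\pi_1\dots\pi_{k-1}).
\]
They commute. Moreover $P^iQ^jf(\pi)$ equals $f(\pi_{i+1}\dots\pi_{k-j})$ if $i+j\leq k$ and $0$
otherwise, so they are nilpotent and can be substituted into formal power series. Equation
\eqref{eq:factorizations} says that $m=G(P,Q)\psi$. Therefore
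$\psi=\sum_{i,j}\gamma_{i,j}P^iQ^jm$, as claimed.
\end{proof}

In particular, the alpha coefficients $\alpha_B(\pi,\pi')=\Psi_B\delta_{\pi'}(\pi)$, which make
up the high-pass filters of \citet{SCJ16}, are given for $\pi,\pi'\in\Gamma(B)$ by
\[
\alpha_B(\pi,\pi')=\sum_{\pi=uwv,\ \ \pi'_{|c(w)}=w}\gamma_{|u|,|v|}.
\]

\begin{example}
One has $\gamma_{0,0}=1$ and $\gamma_{1,0}=\gamma_{0,1}=-1/2$. Since $G(x,x)=e^x$, one also has
$\sum_{i+j=r}\gamma_{i,j}=(-1)^r/r!$. For a random ranking with law $p$, this gives
\[
\Psi_{\{a,b,c\}}p(abc)=\mathbb{P}[a\succ b\succ c]-\tfrac12\mathbb{P}[a\succ b]
-\tfrac12\mathbb{P}[b\succ c]+\tfrac13.
\]
For $p=\delta_{123}$ the value is $1/3$ at $123$ and $321$, and $-1/6$ at the four other
rankings. This agrees with the matrix computed recursively in \citet[Subsection 5.2]{SCJ16}.
\end{example}

\section{Discussion}
\label{sec:discussion}

\noindent\textbf{Comparison with the original proof.} The argument of \citet{SCJ16} has three
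parts.
\begin{itemize}
\item A commutation lemma is proved in an appendix, by counting preimages and evaluating a
convolution of binomial coefficients. Here that work is done by \eqref{eq:uniform}, applied to
an alphabet that contains $\star$.
\item Injectivity and directness are deduced from that lemma. This corresponds to our
uniqueness step.
\item Spanning is deduced from the imported formula $\dim H_B=d_{|B|}$. This is the deep part,
and it is replaced by the single display of our existence step.
\end{itemize}
Substituting one of the other proofs of the dimension formula listed in Subsection
\ref{subsec:related} would leave the first two parts as they are, and would still put a
separate theorem where we use that display.

\medskip
\noindent\textbf{Connection with the Hoeffding decomposition.} For independent variables, the
conditional expectations are commuting projections, and the Hoeffding components follow by
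inclusion--exclusion. This shortcut is not available here, because the projections
$E_C=\phi_AM_C$ of $\LG{A}$ do not commute. For instance, if $A=\{1,2,3\}$ and $p$ is uniform,
then $E_\emptyset E_{\{1,2\}}p=p$, whereas $E_{\{1,2\}}E_\emptyset p$ vanishes at $132$. The
recursive construction survives because it never composes two synthesis operators.

\section{Conclusion}

The multiresolution decomposition of functions of incomplete rankings follows from the
stability of the uniform distribution under restriction, together with one triangular system.
This system gives the existence and uniqueness of the components, the dimensions of the spaces
$H_B$ and a closed formula for the wavelet transform. The MRA representation can therefore be
constructed with elementary linear algebra alone.

\end{document}
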